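# Technical Report: Compressive Toeplitz Matrices with $O(S\log N)$ Rows from a Multicarrier Probe

Claude

*Autonomous unpublished manuscript*

## Abstract

Probing an $S$-sparse channel of length $N$ and keeping $J$ output samples produces a compressive Toeplitz matrix. For a Gaussian probe, Yap and Rozell proved the Restricted Isometry Property (RIP) with $J\sim S^2\log N$. The best bound in the literature for a fixed set of samples, due to Krahmer, Mendelson and Rauhut, is $J\sim S\log^2S\log^2N$. We replace the Gaussian probe by a random multicarrier probe with the same covariance. At fixed conditioning, we prove that $J\sim S\log N$ then suffices whenever the samples are contiguous or fill a fixed fraction of an interval. This order is optimal among all matrices when $S\le N^{1-\gamma}$ for a fixed $\gamma>0$. We also show that no choice of probe can replace $\log N$ by $\log(N/S)$ in general. Every Toeplitz matrix with contiguous rows that has the RIP with conditioning $1/2$ satisfies $J\gtrsim\min\{\sqrt{NS},\,S(\log S)^{1/17}\}$.

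## I. Introduction

A receiver usually learns a linear channel from its response to a known signal. Let $a=(a_0,\dots,a_{N-1})\in\mathbb R^N$ be the impulse response and $\phi\in\mathbb R^P$ the probe. If the output is recorded at a set $\Omega\subset[N,P]$ of $J\le N$ times, the data are

$$y_t=\sum_{s=0}^{N-1}\phi_{t-s}a_s,\quad t\in\Omega,\qquad\text{or}\qquad y=\Phi_{\rm small}\,a. \tag{1}$$

A matrix $\Phi$ has the RIP of order $S$ and conditioning $\delta$ if

$$(1-\delta)\|a\|_2^2\le\|\Phi a\|_2^2\le(1+\delta)\|a\|_2^2$$

for all $S$-sparse $a$. The RIP guarantees stable recovery of sparse channels by $\ell_1$-minimization. For $S\ge2$ and $\delta\le1/2$ it requires $J\gtrsim S\log(N/S)$, and matrices with independent Gaussian entries attain this order [2]. We ask how closely a Toeplitz matrix can approach it.

The early bounds for random probes were quadratic in $S$ or worse (see [3]). Yap and Rozell [1] obtained $J\gtrsim S^2\log(N/S)$ for a Gaussian probe and any $\Omega$ by rewriting (1) with a block diagonal matrix. Rauhut, Romberg and Tropp [4] proved $J\gtrsim(S\log N)^{3/2}$ for partial circulant matrices. Krahmer, Mendelson and Rauhut [5] lowered this to $J\gtrsim S\log^2S\log^2N$ (see also [6]), which is the best bound we know of in the literature for a prescribed $\Omega$.

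Other work chooses $\Omega$ at random. Romberg [7] treated probes with a flat spectrum, and Huang, Pang and Xu [8] obtained the RIP with $S\log^2S\log N$ rows. Mendelson, Rauhut and Ward [9] proved recovery guarantees that bypass the RIP. These three results do not cover contiguous samples.

This paper makes two contributions. First, Theorem III.1 proves the RIP with

$$J\ge C(\alpha,\delta)\,S\log N$$

for every fixed $\Omega$ that fills a fraction $\alpha$ of an interval. This removes a factor $\log^2S\log N$ from [5] and has the optimal order when $S\le N^{1-\gamma}$. The gain comes with three restrictions: the probe is white but not i.i.d., widely scattered sets $\Omega$ are not covered, and our polynomial dependence on $1/\delta$ is worse than that of [5].

Second, Theorem IV.1 gives a lower bound for contiguous samples that holds for every probe. It shows that Toeplitz matrices cannot match the order $S\log(N/S)$ over the whole range of $S$.

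As in [1], we relate (1) to a block matrix that is easier to analyze. The main new ingredient is a short description of the large Fourier coefficients of a sparse vector (Lemma B.1). We combine it with the entropic descent that Burstein, Iosevich and Krause [10] developed for subsampled Fourier matrices, and with two theorems of Talagrand [11, 12]. Other borrowed ideas are credited where they are used.

Throughout, $C$ and $c$ are positive absolute constants, $\lesssim$ hides an absolute constant, and $e(x)=e^{2\pi ix}$.

## II. Restricted Isometries for Matrices with Circulant Blocks

For a function $u$ on $\mathbb Z_n$, write $\hat u(\xi)=n^{-1/2}\sum_su(s)e(-\xi s/n)$. For $Y\in\mathbb C^{\mathbb Z_n}$, put

$$(\mathcal OY)(t)=\sqrt{2/n}\ \operatorname{Re}\sum_{\xi\in\mathbb Z_n}Y_\xi\,e(\xi t/n),$$

so that $\|\mathcal OY\|_2\le\sqrt2\|Y\|_2$.

Let the *symbols* $\zeta_{b,\xi}$ be independent and uniform on the square $[-\sqrt{3/2},\sqrt{3/2}]^2\subset\mathbb C$. They are bounded, and $\mathbb E\zeta=\mathbb E\zeta^2=0$, $\mathbb E|\zeta|^2=1$. For a signal $z=(z_1,\dots,z_B)$ with blocks $z_b\in\mathbb R^{\mathbb Z_n}$, define

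$$Y_\xi(z)=\sum_b\zeta_{b,\xi}\,\hat z_b(\xi),\qquad\Psi z=\mathcal OY(z). \tag{2}$$

With $\psi_b=\mathcal O\zeta_{b,\cdot}$, we have

$$(\Psi z)(t)=n^{-1/2}\sum_{b,s}\psi_b(t-s)z_b(s).$$

Thus $\Psi$ consists of $B$ circulant matrices placed side by side. Let $\|\cdot\|_\Omega$ denote the Euclidean norm of the coordinates in $\Omega$.

**Theorem II.1.** *Let $0<\epsilon<1$, fix $\Omega\subset\mathbb Z_n$, and suppose that $n\ge C\epsilon^{-48}S\log(2nB)$. With probability at least $1-2\exp(-c\epsilon^8n/S)$, every $S$-sparse unit vector $z\in\mathbb R^{nB}$ satisfies*

$$\Big|\,\|\Psi z\|_\Omega-\sqrt{|\Omega|/n}\,\Big|\le\epsilon .$$

*Proof:* See Appendices A–C.

The proof describes the spectrum of $z$ in stages, from large amplitudes to small ones. If $z$ is chosen after the symbols are seen, a short description limits how far that choice can bias the relevant symbols. Our description omits a small part of the spectrum, and the boundedness of the symbols keeps this part harmless. This is the reason for using bounded symbols in the frequency domain. We do not claim the same bounds for a Gaussian probe.

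## III. RIP for Toeplitz Matrices

Let $w(x)=\cos(\pi x/2)$ for $|x|<1$ and $w(x)=0$ otherwise, so that $\sum_{b\in\mathbb Z}w(x-b)^2=1$. For even $n$, regard each $\psi_b$ as an $n$-periodic sequence and define the probe

$$\phi_t=\frac1{\sqrt J}\sum_{b\in\mathbb Z}w\Big(\frac{2t}n-b\Big)\psi_b(t). \tag{3}$$

This is a multicarrier signal with random symbols and half-overlapping windows. We have $\mathbb E\psi_b(t)\psi_b(t')=\mathbf 1\{t\equiv t'\bmod n\}$, and each window is supported on an open interval of length $n$. Hence the entries of $\phi$ are uncorrelated with variance $1/J$, as they are for the probe in [1].

The windows change little during a short observation period. The next lemma uses this to relate $\Phi_{\rm small}$ to $\Psi$.

**Lemma III.1.** *Let $\Omega\subset[t_0,t_0+L]$ have $J$ elements, where $L\le n/2$, and identify $\Omega$ with its image in $\mathbb Z_n$. There is a deterministic set of $B\le N+4$ block indices whose matrix $\Psi$ has the following property. Suppose that*

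$$\big|\,\|\Psi z\|_\Omega-\sqrt{J/n}\,\big|\le\epsilon\quad\text{and}\quad\|\Psi z\|_2\le2$$

*for all $2S$-sparse unit vectors $z$. Then, for the probe (3), every $S$-sparse unit vector $a$ satisfies*

$$\big|\,\|\Phi_{\rm small}a\|_2-1\,\big|\le\epsilon\sqrt{n/J}+\frac{2\pi L}{\sqrt{nJ}}. \tag{4}$$

*Proof:* See Appendix D.

**Theorem III.1 (RIP).** *Let $N\ge2$, $J\le N$, $0<\alpha\le1$ and $0<\delta<1$. Fix a set $\Omega\subset[N,P]$ of $J$ indices, contiguous or not, that lies in an interval of length $J/\alpha$. Use the probe (3) with $n=2\lceil800J/(\alpha\delta)^2\rceil$. If*

$$J\ge C(\alpha\delta^2)^{-48}\,S\log N,$$

*then $\Phi_{\rm small}$ has the RIP of order $S$ and conditioning $\delta$ with probability at least $1-4\exp(-c(\alpha\delta^2)^8J/S)$.*

*Proof:* Take $L=J/\alpha$ and $\epsilon=(\delta/6)\sqrt{J/n}\ge\alpha\delta^2/250$. We have $n\ge J/(\alpha\delta)^2$ and $\log(2nB)\lesssim(\alpha\delta)^{-2}\log N$. So Theorem II.1 applies at sparsity $2S$, both to $\Omega$ and to $\mathbb Z_n$, and gives the hypotheses of Lemma III.1. Each term on the right of (4) is at most $\delta/6$. Squaring gives the RIP. ∎

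## IV. Extensions

*Decimated samples.* Suppose that $\Omega\subset\{t_0+ri:0\le i\le L\}$, where $L=\lfloor J/\alpha\rfloor$. Let $\phi^\circ$ be the sequence (3) on $\mathbb Z$, and interleave it by setting

$$\phi_{t_0-\rho+rx}=\phi^\circ_{x-\rho(N+L)},\qquad0\le\rho<\min(r,N),\quad-N<x\le L.$$

The entry of $\Phi_{\rm small}$ in row $t_0+ri$ and column $\rho+r\sigma$ is then $\phi^\circ_{i-(\sigma+\rho(N+L))}$. Thus $\Phi_{\rm small}$ is a column submatrix of a matrix as in Theorem III.1 with $N(N+L)$ columns, since the position of the interval plays no role in that theorem. The RIP follows with $\log(N/\alpha)$ in place of $\log N$.

*A limit on probe design.* One might hope that a better probe would give $S\log(N/S)$ rows for all $S$. For contiguous samples this is impossible.

**Theorem IV.1.** *If a real $J\times N$ Toeplitz matrix has the RIP of order $S$ and conditioning $1/2$, then*

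$$J\ge c\min\big\{\sqrt{NS},\ S(\log S)^{1/17}\big\}.$$

*Proof:* See Appendix E.

For example, fix a large ratio $M=N/S$ and let $S\to\infty$. An unstructured matrix needs $O(S\log M)$ rows, while every Toeplitz matrix needs $cS\sqrt M$. We do not determine the optimal order for Toeplitz matrices when $S=N^{1-o(1)}$.

## Appendix A: Messages and Entropic Descent

In Appendices A–C we assume the hypotheses of Theorem II.1 and set

$$\omega=c_0\epsilon^4,\qquad\ell=\omega^2n/S,\qquad p=\omega/\ell=S/(\omega n),$$

where $c_0$ is a small absolute constant. If the constant $C$ in the theorem is large enough in terms of $c_0$, then

$$\ell\ge\log(2nB),\qquad\ell\ge\omega^{-10},\qquad\ell^{-1.1}\le p\le\ell^{-1}.$$

In particular, $\ell$ exceeds any required absolute constant. Implied constants below do not depend on $c_0$.

The *levels* are the $O(\ell)$ integers $j_0\le j\le j_1$, where $p\le2^{-j_0}<2p$ and $j_1=\lceil\log_2n\rceil$. A *message* $m=(m_j)$ has one binary string for each level. The strings come from a fixed prefix-free code, which changes lengths by at most a constant factor. Define

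$$\operatorname{cost}(m)=\sum_j2^{-j}|m_j|.$$

Write $m_{\le j}$ for the strings up to level $j$ and $|m_{\le j}|$ for their total length. Geometric summation and Kraft's inequality give

$$\sum_j2^{-j}|m_{\le j}|\le2\operatorname{cost}(m),\qquad\sum_{m_{\le j}}2^{-|m_{\le j}|}\le1. \tag{5}$$

An object is *known at level $j$* if it is computed from $m_{\le j}$ by a rule that does not depend on the signal. Sending $O(\ell)$ bits at every level costs $O(\omega)$, so we send support sizes and similar counts without comment.

A multiset of $n_j$ elements of a known set $L_j$ can be sent with $O(1+n_j\log(e+|L_j|/n_j))$ bits. The function $(x,y)\mapsto x\log(e+y/x)$ is concave, homogeneous and increasing in both variables. Therefore, if $\sum_j2^{-j}n_j\le x$ and $\sum_j2^{-j}|L_j|\le y$, sending one such multiset at each level costs

$$O\big(\omega+x\log(e+y/x)\big). \tag{6}$$

The next lemma is a form of the descent estimate in [10]. A *correction* is a pair $(x,\tau)$ with $x\in\mathbb R^D$, $\|x\|_\infty\le n^{-1/2}$ and $\tau>0$. Given $s$ and a multiset of corrections, define a distribution on the signed coordinate vectors $v\in\{\pm e_i\}$ by

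$$\pi(v)\propto\exp\Big(\sum_{(x,\tau)}\frac{n\tau}{\sqrt s}\langle x,v\rangle\Big).$$

Its *proxy* is $\tilde u=\sqrt s\,\mathbb E_\pi v$. The proxy satisfies $\|\tilde u\|_1\le\sqrt s$ and does not depend on the order of the corrections.

**Lemma A.1.** *Let $\|u\|_2\le1$ and $\|u\|_1\le\sqrt s$. Suppose that each correction in a sequence satisfies $\langle x,u-\tilde u\rangle\ge\tau$, where $\tilde u$ is the proxy of its predecessors. Then*

$$\sum\tau^2\le\frac{2s}n\log\Big(2+\frac{4D}s\Big).$$

*Proof:* Let $\pi_*$ put mass $|u_i|/\sqrt s$ on $\operatorname{sgn}(u_i)e_i$ and spread the remaining mass uniformly. Its mean is $u/\sqrt s$. Its relative entropy with respect to the uniform distribution is at most $\log(2D\sum_v\pi_*(v)^2)\le\log(2+4D/s)$. By Hoeffding's lemma, a correction changes $\mathrm{KL}(\pi_*\|\pi)$ by at most

$$-\frac{n\tau}s\langle x,u-\tilde u\rangle+\frac{n\tau^2}{2s}\le-\frac{n\tau^2}{2s}.$$

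Since relative entropy is nonnegative, the bound follows. ∎

## Appendix B: Describing the Spectrum of a Sparse Signal

Let $u\in\mathbb R^{\mathbb Z_n}$ be a unit vector with $s\le S$ nonzero entries. Put $k=n/s\ge1/p$ and $\mu=|\hat u|^2$. Then $\mu$ is a probability measure with $\mu(\xi)\le1/k\le p$. If $\mu(\xi)>2^{-j_1}$, define the level $j(\xi)$ by

$$2^{-j(\xi)}<\mu(\xi)\le2^{1-j(\xi)}.$$

We say that lists $L_j\subset\mathbb Z_n$ *miss* such a frequency if $\xi\notin L_{j(\xi)}$.

A direct use of Lemma A.1, or of Chang's lemma [13], loses a factor $\log k$. The next lemma avoids this loss by allowing a small mass to be missed.

**Lemma B.1.** *Suppose that $k\le\ell^2$. There are a message of cost $O(\omega)$ and lists $L_j$, known at level $j$, such that*

$$\sum_j2^{-j}|L_j|\le\exp(C\log^2\ell)$$

*and the missed frequencies have $\mu$-mass $O(1/(pk))$.*

*Proof:* In this proof, norms and inner products of functions on $\mathbb Z_n$ use the uniform average $\mathbb E_t$. Write $g^\natural(\xi)=\mathbb E_t\,g(t)e(-\xi t/n)$. Let $f=\sqrt n\,u$, so that $\|f\|_2=1$, $f^\natural=\hat u$, and the support of $f$ has density $1/k$. We treat two ranges of levels separately.

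**Part 1: levels with $2^{-j}>\ell^{-12}$.** We first send the linear relations among the frequencies, and then the values of only a few frequencies. Green [14] separates relations from values in a similar way when counting sets by Freiman dimension.

For $A\subset\mathbb Z_n$, put $f_A(t)=\sum_{\xi\in A}\hat u(\xi)e(\xi t/n)$. Since $\mu(A)=\langle f,f_A\rangle$, Hölder's inequality gives

$$\mu(A)^2\le k^{-1+1/h}\|f_A\|_{2h}^2\qquad(h\ge1). \tag{7}$$

Split the present levels into $O(1)$ bands of consecutive levels, in each of which $2^{-j}$ varies by a factor of at most $\sqrt\ell$. It suffices to treat one band. Let $\tau$ be its largest value of $2^{-j}$, and let $\Gamma$ be the set of frequencies whose levels lie in it.

*Short representations.* This step follows Chang's argument, with short relations as in [15]. Put $h=\lceil\log k\rceil$. Let $\Lambda\subset\Gamma$ be maximal subject to having no nontrivial integer relation

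$$\sum_{\gamma\in\Lambda}c_\gamma\gamma\equiv0\pmod n,\qquad\sum_\gamma|c_\gamma|\le2h.$$

Expanding the power gives $\|f_\Lambda\|_{2h}^{2h}\le h!\,\mu(\Lambda)^h$. By (7), $\mu(\Lambda)\le eh/k$, and so

$$|\Lambda|\le\frac{eh\sqrt\ell}{k\tau}\le\ell^{13}.$$

Identify frequencies with integers in $[0,n)$. Let $\mathrm{ev}:\mathbb R^{|\Lambda|+1}\to\mathbb R$ be the linear map that sends the first $|\Lambda|$ basis vectors to the elements of $\Lambda$, and the last one, $e_*$, to $n$. Let $\mathcal R$ consist of all integer vectors of $\ell_1$-norm at most $4h$, divided by an integer in $[1,2h]$. Then $\log|\mathcal R|\lesssim\log^2\ell$. By maximality of $\Lambda$, for each $\xi\in\Gamma$ we can choose $r(\xi)\in\mathcal R$ with $\mathrm{ev}(r(\xi))=\xi$.

Let $W$ be the span of $e_*$ and the vectors

$$r(\xi_1)+r(\xi_2)-r(\xi_3)-r(\xi_4),\qquad\xi_i\in\Gamma,\quad\xi_1+\xi_2\equiv\xi_3+\xi_4\pmod n.$$

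On these generators, $\mathrm{ev}$ takes values in $\{0,\pm n\}$. At the first level of the band, send $|\Lambda|$, a basis of $W$ chosen from the generators, and the values of $\mathrm{ev}$ on that basis. We do not send the elements of $\Lambda$. The cost is

$$O(\omega+\tau|\Lambda|\log^2\ell)=O(\omega+p\sqrt\ell\log^3\ell)=O(\omega).$$

*Independent classes.* Let $\bar r(\xi)$ be the image of $r(\xi)$ modulo $W$. Set $M=\lceil1/(p^2k)\rceil$, and note that $1/(p^2k)\ge1$. Start with $M$ empty classes and scan $\Gamma$ in decreasing order of $\mu$. Place each $\xi$ in a class whose vectors $\bar r$ remain linearly independent, if such a class exists. Let $A$ be the union of the classes. We claim that

$$\|f_A\|_4^4\lesssim M\mu(A)^2. \tag{8}$$

To prove this, we put the vectors in radial isotropic position [16, 17], a tool that [18] applies to short linear dependencies. Assume $A\ne\emptyset$ and work in the span of $\bar r(A)$. Extend each class to a basis using elements of $A$, and let $c_\xi\ge1/M$ be the fraction of these $M$ bases that contain $\xi$. Consider

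$$\Xi(x)=\log\det\Big(\sum_{\xi\in A}e^{x_\xi}\bar r(\xi)\bar r(\xi)^T\Big)-\sum_{\xi\in A}c_\xi x_\xi .$$

By the Cauchy–Binet formula, the first term is at least the sum of the $x_\xi$ over any one basis, minus a quantity independent of $x$. Averaging over the bases shows that $\Xi$ is bounded below. Hence $\|\nabla\Xi(x)\|_\infty\le1/(2M)$ for some $x$.

At this $x$, let $T$ be the inverse square root of the matrix inside the determinant, and let $v_\xi$ be the unit vector along $T\bar r(\xi)$. Then $\sum_\xi(c_\xi+\partial_\xi\Xi)v_\xi v_\xi^T=I$, so

$$\sum_{\xi\in A}v_\xi v_\xi^T\preceq2M\,I.$$

Call $\xi$ and $\xi'$ adjacent if $|\langle v_\xi,v_{\xi'}\rangle|\ge1/3$, allowing $\xi=\xi'$. Each frequency has at most $18M$ neighbors.

If $\xi_1+\xi_2\equiv\xi_3+\xi_4$ in $A$, the four nonzero vectors $T\bar r(\xi_i)$ satisfy the same linear relation. Taking the inner product with the longest of them shows that two of the four positions hold adjacent frequencies. Now expand $\|f_A\|_4^4$, and fix two positions and their frequencies $\xi,\xi'$. By Cauchy–Schwarz, the sum over the other two positions is at most $\mu(A)$. Thus

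$$\|f_A\|_4^4\le6\mu(A)\sum_{\xi\sim\xi'}|\hat u(\xi)||\hat u(\xi')|\le108M\mu(A)^2,$$

which is (8).

*The lists.* By (8) and (7) with $h=2$, we have $\mu(A)\lesssim\sqrt{M/k}\lesssim1/(pk)$. Some class $A_*$ therefore has $\mu(A_*)\le\mu(A)/M\lesssim p$. For each $\xi\in A_*$, send $\xi$ and $r(\xi)$ at level $j(\xi)$. This costs $O(\ell\mu(A_*))=O(\omega)$.

At level $j$, the map $\mathrm{ev}$ is known on

$$W_j=W+\operatorname{span}\{r(\xi):\xi\in A_*,\ j(\xi)\le j\}.$$

Set $L_j=\mathrm{ev}(\mathcal R\cap W_j)\cap\{0,\dots,n-1\}$, so that $|L_j|\le|\mathcal R|$. If $\xi\in\Gamma\setminus A$, then $\bar r(\xi)$ is spanned by the vectors of earlier members of $A_*$. Hence $\xi\in L_{j(\xi)}$, and only frequencies in $A$ can be missed.

**Part 2: levels with $2^{-j}\le\ell^{-12}$.** Here we approximate $f$ by a nonlinear function of a trigonometric polynomial. We then sample the terms of that polynomial, in the spirit of Maurey's empirical method.

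*A convex problem.* Define

$$R(x)=\frac{x^2}2+k\Big(\cos\frac x{\sqrt k}-1\Big),\qquad G(x)=R'(x)=x-\sqrt k\sin\frac x{\sqrt k}.$$

We have $R(x)\ge\max(0,x^2/2-2k)$. Also $R(x)$ is comparable to $\min(x^4/k,x^2)$, so $G^2\lesssim R$ and $(G')^2\lesssim R/k$.

Let $\mathcal D$ be the indexed family of the $4n$ functions $\pm\cos(2\pi\xi t/n)$ and $\pm\sin(2\pi\xi t/n)$. For a real function $F$, let $\|F\|_{\mathcal D}$ be the least value of $\sum_\chi c_\chi$ over representations $F=\sum_{\chi\in\mathcal D}c_\chi\chi$ with $c_\chi\ge0$. Put $\lambda_j=2^{-j/2}/4$, and let $F_j$ attain

$$D_j=\max_F\big\{\langle f,F\rangle-\mathbb E_tR(F)-\lambda_j\|F\|_{\mathcal D}\big\}.$$

Pointwise, $fx-R(x)/2\le(f^2+k)\mathbf 1_{f\ne0}$, and the right side has mean $2$. Therefore

$$0\le D_j\le2-\tfrac12\mathbb E_tR(F_j).$$

Write $\beta_j=\lambda_j\|F_j\|_{\mathcal D}$. Testing $D_{j+1}$ at $F_j$ gives $D_{j+1}-D_j\ge(1-2^{-1/2})\beta_j$. Consequently,

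$$\sum_j\beta_j\le7,\qquad\|G(F_j)\|_2^2\lesssim1,\qquad\|G'(F_j)\|_2^2\lesssim1/k. \tag{9}$$

Fix $j$ and drop it from the notation. Optimality gives $\langle f-G(F),\chi\rangle\le\lambda$ for every $\chi\in\mathcal D$. Hence $|G(F)^\natural-\hat u|\le\sqrt2\lambda$, and

$$|G(F)^\natural(\xi)|\ge2\lambda\qquad\text{whenever }j(\xi)=j. \tag{10}$$

*An unbiased estimate of $G(F)$.* Put $\sigma=\lambda/p$. In an optimal representation of $F$, write $c_\chi/\sigma=d_\chi+\kappa_\chi$, where $d_\chi$ is an integer and $0\le\kappa_\chi<1$. Let $\Pi_\chi$ be independent Poisson variables with means $\kappa_\chi$, and set

$$\tilde G=\sigma\sum_\chi(d_\chi+\Pi_\chi)\chi-\sqrt k\,\operatorname{Im}\prod_\chi e^{i\sigma d_\chi\chi/\sqrt k}\Big(1+\frac{i\sigma\chi}{\sqrt k}\Big)^{\Pi_\chi}.$$

Since $\mathbb E(1+x)^{\Pi_\chi}=e^{\kappa_\chi x}$, we have $\mathbb E\tilde G=G(F)$. At level $j$, send the two multisets with multiplicities $d_\chi$ and $\Pi_\chi$, using $O(\ell)$ bits per element. Their expected total size is $p\beta/\lambda^2$, so the expected cost is $O(\omega\beta)$.

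Let $\partial_\chi$ denote the forward difference in $\Pi_\chi$. Every square-integrable function $H$ of the Poisson variables satisfies the Fock space identity [19]

$$\operatorname{Var}H=\sum_{r\ge1}\frac1{r!}\sum_{\chi_1,\dots,\chi_r}\kappa_{\chi_1}\cdots\kappa_{\chi_r}\,|\mathbb E\,\partial_{\chi_1}\cdots\partial_{\chi_r}H|^2 .$$

In our case,

$$\mathbb E\,\partial_{\chi_1}\cdots\partial_{\chi_r}\tilde G=\sigma^rk^{(1-r)/2}g_r\,\chi_1\cdots\chi_r,$$

where $g_1=G'(F)$ and $g_r=-\operatorname{Im}(i^re^{iF/\sqrt k})$ for $r\ge2$.

Define a measure $v$ on $\mathbb Z_n$ by letting each $\chi$ of frequency $\eta$ contribute $\sigma^2\kappa_\chi/2$ at each of $\eta$ and $-\eta$. Its total mass is at most $\beta/p\le7k$, and its atoms are at most $4\sigma^2$. For any function $g$,

$$|(g\chi)^\natural(\xi)|^2\le\tfrac12|g^\natural(\xi-\eta)|^2+\tfrac12|g^\natural(\xi+\eta)|^2 .$$

Iterating this inequality gives

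$$\operatorname{Var}\tilde G^\natural(\xi)\le V(\xi)+(v*\nu)(\xi), \tag{11}$$

where convolutions use counting measure and

$$V=v*|g_1^\natural|^2,\qquad\nu=\sum_{r\ge2}\frac{k^{1-r}}{r!}\,v^{*(r-1)}*|g_r^\natural|^2 .$$

By (9), $\sum_\xi V(\xi)\lesssim\beta/(pk)$. Since $|g_r|\le1$ for $r\ge2$, the measure $\nu$ has total mass $O(1)$ and atoms $O(\sigma^2)$.

*The lists.* Form random sets $U$ and $U'$, with all choices independent, by including each $\eta$ with probabilities $v(\eta)/(\lambda^2\ell^5)$ and $\ell^8\nu(\eta)$, respectively. Both numbers are at most $1$, because $\sigma^2\le\lambda^2\ell^{2.2}\le\ell^{-9.8}$. Send both sets. The expected cost, summed over the present levels, is

$$\lesssim\sum_j\Big(\frac{\beta_j}{p\ell^4}+2^{-j}\ell^9\Big)\lesssim\omega.$$

Define

$$L_j=\{\xi:|\tilde G^\natural(\xi)|\ge\lambda\}\cup(U+U').$$

By (9) and (11), the first set has expected size $O(k/\lambda^2)$. The second has expected size $O(\ell^3/(p\lambda^2))$. Thus $\mathbb E\sum_j2^{-j}|L_j|\lesssim\ell^6$.

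Now let $j(\xi)=j$. If $(v*\nu)(\xi)>\lambda^2/\ell^2$, then

$$\mathbb P\{\xi\notin U+U'\}\le\exp\big(-\ell^3(v*\nu)(\xi)/\lambda^2\big)\le e^{-\ell}\le\ell^{-2}.$$

Otherwise, (10), (11) and Chebyshev's inequality show that $\xi$ is missed with probability at most $V(\xi)/\lambda^2+\ell^{-2}$. Since $\mu(\xi)\le32\lambda^2$, the expected missed mass over all present levels is

$$\lesssim\sum_j\frac{\beta_j}{pk}+\ell^{-2}\lesssim\frac1{pk}.$$

By Markov's inequality, some outcome satisfies the bounds on cost, list size and missed mass simultaneously. ∎

We next prune the lists to obtain an upper bound for $\mu$ with bounded total mass.

**Lemma B.2.** *For every unit vector $u$ with $s\le S$ nonzero entries, there are a message of cost $O(\omega)$ and sets $T_j$, known at level $j$, with the following properties. The function $q_u=\sum_j2^{-j}\mathbf 1_{T_j}$ has sum at most $32$. Moreover, $\mu\le2q_u+1/n$ outside a set $E_u$ with $\mu(E_u)\lesssim s/(pn)$.*

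*Proof:* Take the lists from Lemma B.1 if $k\le\ell^2$, and take $L_j=\mathbb Z_n$ otherwise. Process the levels in increasing order, keeping all earlier corrections.

At level $j$, suppose that the Fourier coefficient of the proxy at some $\xi\in L_j$ differs from $\hat u(\xi)$ by more than $2^{-j/2}/4$. Then one of the four functionals $\pm\operatorname{Re}\hat u(\xi)$, $\pm\operatorname{Im}\hat u(\xi)$ gives a valid correction with $\tau=2^{-j/2}/6$. Apply it, and repeat while possible. By Lemma A.1, the numbers $n_j$ of corrections satisfy

$$\sum_j2^{-j}n_j\lesssim(\log k)/k.$$

Send the multiset of corrections at each level. If $k\le\ell^2$, then (6) bounds the cost by $O(\omega+p\log^3\ell)=O(\omega)$. If $k>\ell^2$, use $O(\ell)$ bits per correction, at cost $O(\ell\log k/k)=O(\omega)$.

Let $T_j$ be the set of $\xi\in L_j$ at which the proxy, at the end of level $j$, has Fourier coefficient of modulus at least $2^{-j/2}/2$. On $T_j$ we have $2^{-j}\le16\mu$, so $q_u\le32\mu$. A frequency with $\mu(\xi)>1/n$ that is not missed lies in $T_{j(\xi)}$. We can therefore take $E_u$ to be the set of missed frequencies. ∎

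Finally, we combine the blocks without paying for each one separately.

**Lemma B.3.** *For every $S$-sparse unit vector $z\in\mathbb R^{nB}$, there are a message of cost $O(\sqrt\omega)$, a partition $(I_j)$ of $\mathbb Z_n$ with $I_j$ known at level $j$, and a splitting $\hat z_b=c_b+d_b$ such that*

$$\sum_j2^{-j}|I_j|\le33,\qquad\sum_b|c_b(\xi)|^2\lesssim2^{-j}\quad(\xi\in I_j),\qquad\sum_b\|d_b\|_2\lesssim\sqrt\omega.$$

*Proof:* Let $X_\xi$ be independent with density $e^{-|x|}/2$. We use the following consequence of Talagrand's theorem on canonical processes [11]. Every bounded $K\subset\mathbb R^n$ has subsets $K_r$ with $|K_r|\le2^{2^r}$ such that

$$\sup_{q\in K}\sum_{r\ge0}2^r\operatorname{dist}_{\ell_\infty}(q,K_r)\lesssim\mathbb E\sup_{q\in K}\langle X,q\rangle. \tag{12}$$

Let $K$ be the convex hull of all the functions $q_u$ from Lemma B.2. By Bernstein's inequality and (5), with probability at least $1-e^{-t}$, all levels $j$ and all messages satisfy

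$$\sum_{\xi\in T_j}X_\xi\lesssim\sqrt{|T_j|\,x_j}+x_j,\qquad x_j=|m_{\le j}|+\ell+t.$$

Multiply by $2^{-j}$, sum over $j$, and apply Cauchy–Schwarz and (5). This gives

$$\sup_u\langle X,q_u\rangle\lesssim\sqrt{\omega+pt}+\omega+pt.$$

Passing to the convex hull does not change the supremum. So the right side of (12) is $O(\sqrt\omega)$.

For each nonzero block, put $u_b=z_b/\|z_b\|_2$, and let $s_b$ be its support size. Define

$$q=\sum_b\|z_b\|_2^2\,q_{u_b}\in K,\qquad d_b=\hat z_b\mathbf 1_{E_{u_b}},\qquad c_b=\hat z_b-d_b,$$

with $c_b=d_b=0$ for zero blocks. Then $\sum_b|c_b|^2\le2q+1/n$, and

$$\sum_b\|d_b\|_2\lesssim\sum_b\|z_b\|_2\sqrt{\frac{s_b}{pn}}\le\sqrt{\frac S{pn}}=\sqrt\omega.$$

At level $j$, send the least $r$ with $\operatorname{dist}_{\ell_\infty}(q,K_r)\le2^{-j}$, together with a nearest point $q^{(j)}\in K_r$. This takes $O(2^r)$ bits. Levels that use a given $r\ge1$ have $2^{-j}<\operatorname{dist}_{\ell_\infty}(q,K_{r-1})$. By (12), the total cost is $O(\sqrt\omega)$.

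For $j<j_1$, let $I_j$ consist of the unassigned frequencies with $q^{(j)}(\xi)\ge2^{1-j}$. Put all remaining frequencies in $I_{j_1}$. For $j<j_1$ we have $q\ge2^{-j}$ on $I_j$, which gives the first bound. For $j>j_0$ we have $q\le6\cdot2^{-j}$ on $I_j$, which gives the second. On $I_{j_0}$, use $\sum_b|\hat z_b|^2\le S/n\le2^{-j_0}$. ∎

## Appendix C: Proof of Theorem II.1

Write $\zeta_\xi=(\zeta_{b,\xi})_b$, and let $\zeta_I$ denote the symbols with $\xi\in I$. Let $\mathcal B$ be an event of probability at least $e^{-\ell}$, and let $\mathbb E'$ denote expectation conditional on $\mathcal B$. The next lemma is a sequential coupling of the kind introduced by Marton [20]. It replaces the symbols by nearby ones that are fresh at each level.

**Lemma C.1.** *Work under the law conditional on $\mathcal B$. Let the message $m$ be a function of $\zeta$, and let $(I_j)$ be a partition with $I_j$ known at level $j$. On an enlarged probability space there are symbols $\zeta'$ and a filtration $(\mathcal F_j)$ such that:*

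1. *$m_{\le j}$ and $\zeta'_{I_i}$ for $i<j$ are $\mathcal F_j$-measurable.*
2. *Given $\mathcal F_j$, the entries of $\zeta'_{I_j}$ are independent and uniform on the square.*
3. *The quantity $\Delta^2=\sum_j2^{-j}\|\zeta_{I_j}-\zeta'_{I_j}\|_2^2$ satisfies $\mathbb E'\Delta^2\lesssim\omega+\mathbb E'\operatorname{cost}(m)$.*

*Proof:* Let $H_j$ be the expected relative entropy, with respect to the uniform law, of $\zeta_{I_j}$ given $m_{\le j}$ and $(\zeta_{I_i})_{i<j}$.

Consider the joint law of $(m_{j_0},\zeta_{I_{j_0}},\dots,m_j,\zeta_{I_j})$. Compare it with the measure that gives each string the weight $2^{-|m_i|}$ and each group of symbols the uniform law. For a fixed message the sets $I_i$ are fixed, so the density is at most $e^\ell2^{|m_{\le j}|}$. In the chain rule for relative entropy, the terms for the strings are nonnegative by Kraft's inequality. Hence

$$\sum_{i\le j}H_i\le\ell+\mathbb E'|m_{\le j}|.$$

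By (5), $\sum_j2^{-j}H_j\lesssim\omega+\mathbb E'\operatorname{cost}(m)$.

Talagrand's inequality [12] states that $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$ for the standard Gaussian measure $\gamma$ in any dimension. The uniform law on an interval is a Lipschitz image of a Gaussian. So the same inequality holds for our product law, with another absolute constant.

At each level, use independent auxiliary randomness to couple the above conditional law of $\zeta_{I_j}$ optimally to a uniform $\zeta'_{I_j}$. Let $\mathcal F_j$ be generated by $m_{\le j}$ and $(\zeta_{I_i},\zeta'_{I_i})_{i<j}$. The earlier $\zeta'_{I_i}$ depend only on earlier strings, earlier symbols and auxiliary randomness. Conditioning on them therefore does not change the conditional law of $\zeta_{I_j}$. All three properties follow. ∎

*Proof of Theorem II.1:* Let $\mathcal B$ be the event that the upper bound fails for some $z$, or the event that the lower bound fails for some $z$. It suffices to show in both cases that $\mathbb P(\mathcal B)<e^{-\ell}$, so suppose otherwise.

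On $\mathcal B$, choose a violating vector $z=z(\zeta)$ measurably from a countable dense set of $S$-sparse unit vectors. Apply Lemma B.3 to $z$. Put $Z(\xi)=(\hat z_b(\xi))_b$, so that $Y_\xi(z)=\zeta_\xi\cdot Z(\xi)$ with the bilinear dot product.

*Step 1: approximating the coefficient vectors.* For each pair $(j,\xi)$, prepare a stream of independent uniform vectors $g\in\{\pm1,\pm i\}^B$. The streams are independent of each other and of $\zeta$. Run the descent of Lemma A.1 on $z$ with $s=S$, level by level. Write $\tilde Z$ for the coefficient vectors of the current proxy, and put $\tau_j=\sqrt{\omega2^{-j}}$.

While some $\xi\in I_j$ has $\|Z(\xi)-\tilde Z(\xi)\|_2>\tau_j$, read unused vectors from the stream $(j,\xi)$ until

$$\operatorname{Re}\,g\cdot\big(Z(\xi)-\tilde Z(\xi)\big)\ge\tau_j/2.$$

Then apply this functional as a correction with threshold $\tau_j/2$. The left side is symmetric, has variance $\|Z(\xi)-\tilde Z(\xi)\|_2^2/2$, and has kurtosis at most $3$. By the Paley–Zygmund inequality, each trial succeeds with probability at least $1/24$.

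Lemma A.1 gives $\sum_j2^{-j}n_j\lesssim S\ell/(\omega n)=\omega$, where $n_j$ counts the corrections at level $j$. At that level, send the multiset of corrected frequencies. For each of them, also send in unary the gaps between the accepted positions of its stream. By (6), the expected cost is $O(\omega\log(1/\omega))$. Fix a realization of the streams for which the $\mathbb E'$-cost obeys this bound, and make it part of the decoding rule.

From now on, for $\xi\in I_j$, let $\tilde Z(\xi)$ refer to the proxy at the end of level $j$. It is known at level $j$, and

$$\|Z(\xi)-\tilde Z(\xi)\|_2^2\le\omega2^{-j},\qquad\|\tilde Z(\xi)\|_2^2\le S/n. \tag{13}$$

The message so far, including that of Lemma B.3, has expected cost $O(\sqrt\omega)$.

*Step 2: the residual.* Put $\rho_\xi=\zeta_\xi\cdot(Z(\xi)-\tilde Z(\xi))$. We claim that

$$\mathbb E'\|\rho\|_2^2\lesssim\omega. \tag{14}$$

On $I_j$, round the real and imaginary parts of $\bar\rho/\|\rho\|_2$ toward zero to multiples of $2^{-j/2}/20$. Call the result $x$, with $x=0$ if $\rho=0$. The squared rounding error is at most $66/400$. Hence $\|x\|_2\le1$ and $|\sum_\xi x_\xi\rho_\xi|\ge\|\rho\|_2/2$.

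For this step only, append $(x_\xi)_{\xi\in I_j}$ to the message at level $j$. In unary, each entry takes $O(1+2^j|x_\xi|^2)$ bits, so the added cost is $O(1)$. Lemma C.1 gives $\zeta'$ with $\mathbb E'\Delta^2\lesssim1$. Decompose

$$\sum_\xi x_\xi\rho_\xi=\sum_\xi x_\xi\,\zeta'_\xi\cdot Z(\xi)-\sum_\xi x_\xi\,\zeta'_\xi\cdot\tilde Z(\xi)+\sum_\xi x_\xi(\zeta_\xi-\zeta'_\xi)\cdot\big(Z(\xi)-\tilde Z(\xi)\big).$$

By (13), the last sum has modulus at most $\sqrt\omega\,\Delta$. The middle sum is a martingale over the levels, and its second moment is at most $S/n\le\omega$. Since $\|z\|_1\le\sqrt S$, the first sum has modulus at most

$$\sqrt{S/n}\ \max_{b,s}\Big|\sum_\xi x_\xi\zeta'_{b,\xi}\,e(-\xi s/n)\Big|.$$

Each of these $nB$ sums is a martingale with bounded symbols and predictable coefficients of $\ell_2$-norm at most $1$. By the conditional form of Hoeffding's lemma, each is subgaussian with an absolute constant. The second moment of the display is therefore $O(S\log(2nB)/n)=O(\omega^2)$. This proves (14).

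*Step 3: the main term.* Apply Lemma C.1 again, this time without $x$ in the message. It gives new symbols $\zeta''$ with $\mathbb E'\Delta^2\lesssim\sqrt\omega$. Put $Y''_\xi=\zeta''_\xi\cdot\tilde Z(\xi)$. With $c$ and $d$ from Lemma B.3,

$$Y_\xi-Y''_\xi=\rho_\xi+(\zeta_\xi-\zeta''_\xi)\cdot(c+\tilde Z-Z)(\xi)+(\zeta_\xi-\zeta''_\xi)\cdot d(\xi).$$

As a function of $\xi$, the second term has $\ell_2$-norm $O(\Delta)$. Because the symbols are bounded, the third has norm $O(\sum_b\|d_b\|_2)=O(\sqrt\omega)$. Hence

$$\mathbb E'\|Y-Y''\|_2^2\lesssim\sqrt\omega.$$

For each $t$, the contributions of the levels to $(\mathcal OY'')(t)$ are martingale differences. Summing their variances gives

$$\mathbb E'\|\mathcal OY''\|_\Omega^2=\frac{|\Omega|}n\,\mathbb E'\sum_\xi\|\tilde Z(\xi)\|_2^2 .$$

We have $\sum_\xi\|Z(\xi)\|_2^2=1$ and, by (13), $\sum_\xi\|Z(\xi)-\tilde Z(\xi)\|_2^2\le33\omega$. The triangle inequality in $L^2$ now yields

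$$\Big|\big(\mathbb E'\|\Psi z\|_\Omega^2\big)^{1/2}-\sqrt{|\Omega|/n}\,\Big|\le C\omega^{1/4}<\epsilon,$$

provided $c_0$ is small. But everywhere on $\mathcal B$, the quantity $\|\Psi z\|_\Omega$ deviates from $\sqrt{|\Omega|/n}$ by more than $\epsilon$ in the same direction. This is a contradiction. ∎

## Appendix D: Proof of Lemma III.1

Let $u_0=2t_0/n$. For $u\in[u_0,u_0+2L/n]$, define

$$z^u_b(s\bmod n)=a_s\,w(u-2s/n-b)$$

for those $0\le s<N$ at which the window is nonzero, and set the other entries to zero. For fixed $b$, these $s$ are distinct modulo $n$. At most $N+4$ values of $b$ occur over all $u$ and $s$, and we form $\Psi$ from them.

The vector $z^u$ is $2S$-sparse and has norm $1$. For all but finitely many $u$, let $\dot z^u$ be defined in the same way with $w'$ in place of $w$. It is $2S$-sparse and has norm $\pi/2$.

By (1)–(3), $y_t=\sqrt{n/J}\,(\Psi z^{2t/n})(t)$. The function $u\mapsto(\Psi z^u)(t)$ is Lipschitz with derivative $(\Psi\dot z^u)(t)$. So for $t\in\Omega$,

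$$\big|(\Psi z^{2t/n})(t)-(\Psi z^{u_0})(t)\big|\le\int_{u_0}^{u_0+2L/n}|(\Psi\dot z^u)(t)|\,du.$$

By Minkowski's inequality, the right side has norm at most $2\pi L/n$ on $\Omega$. Apply the first hypothesis to $z^{u_0}$ and multiply by $\sqrt{n/J}$ to obtain (4). ∎

## Appendix E: Proof of Theorem IV.1

We find a window that nearly cancels the output at many frequencies, and then use a Hilbert cube of those frequencies to build a compressible signal. Subspaces play a related role in the lower bound of [21] for randomly sampled Hadamard matrices.

Write $T_{t,s}=\phi_{t-s}$ for $0\le t<J$ and $0\le s<N$. The RIP extends to complex vectors, and it forces $k=J/S\ge1$. Let $K$ be a large absolute constant and put $m=\lceil Kk\rceil J$. If $N<5m$, then $J\gtrsim\sqrt{NS/K}$ and we are done. Otherwise, keep only the first $5m$ columns. Splitting them into groups of size $S$ gives $\|T\|\le3\sqrt{m/S}$.

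*Choosing a window.* Let $w_1$ and $w_2$ be the tent functions of height $1$ on $[0,2m]$ and $[2m,4m]$. For a unit vector $v\in\mathbb C^2$ and a set $\Theta\subset\mathbb Z_J$, put

$$w_v=v_1w_1+v_2w_2,\qquad V(s)=\sum_{\theta\in\Theta}e(\theta s/J),\qquad x=w_vV.$$

The function $V$ has mean square $|\Theta|$ on each period, so $m|\Theta|/8\le\|x\|_2^2\le5m|\Theta|$.

Define $\gamma(\theta)\in\mathbb C^2$ by $\gamma_i(\theta)=\sum_s\phi_{-s}w_i(s)e(\theta s/J)$. The Toeplitz structure gives

$$\sum_s\phi_{t-s}\,w_v(s-t)V(s)=\sum_{\theta\in\Theta}\big(v\cdot\gamma(\theta)\big)e(\theta t/J).$$

The left side differs from $(Tx)(t)$ by $\sum_{0\le h<t}(Tx_h)(t)$, where

$$x_h(s)=\big(w_v(s-h)-w_v(s-h-1)\big)V(s).$$

Since $\|x_h\|_2\le\sqrt{5|\Theta|/m}$, we obtain

$$\Big\|Tx-\sum_{\theta\in\Theta}\big(v\cdot\gamma(\theta)\big)e(\theta\,\cdot/J)\Big\|_2\le J\|T\|\sqrt{5|\Theta|/m}\le7\sqrt{m|\Theta|/K}. \tag{15}$$

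Taking $|\Theta|=1$ shows that $\|\gamma(\theta)\|_2\lesssim k\sqrt{Km/J}$.

Choose a $1/(Kk)$-net of the unit sphere of $\mathbb C^2$ with $O((Kk)^4)$ points. For each $\theta$, some unit vector annihilates $\gamma(\theta)$, so some net point $v$ has $|v\cdot\gamma(\theta)|\lesssim\sqrt{m/(JK)}$. One net point therefore serves a set $A\subset\mathbb Z_J$ of density $\beta\gtrsim(Kk)^{-4}$. Fix this $v$. By (15) and orthogonality,

$$\|Tx\|_2\le C\sqrt{m|\Theta|/K}\qquad\text{for all }\Theta\subset A, \tag{16}$$

where $C$ does not depend on $K$. Fix $K$ so that $C/\sqrt K<1/8$.

*The set $A$ contains no large cube.* Call $\Theta=\theta_0+\{\sum_{i\in I}\eta_i:I\subset\{1,\dots,r\}\}$ an *$r$-cube* if there is no nontrivial relation $\sum_ic_i\eta_i\equiv0\pmod J$ with integers $|c_i|\le2$. For such a set, $|\Theta|=2^r$ and

$$|V(s)|=2^{r/2}\prod_{i=1}^r\sqrt{1+\cos(2\pi\eta_is/J)}.$$

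On $[-1,1]$ we have $\sqrt{1+y}\le1+y/2-y^2/12$. Insert this bound and average over a period. Only the product of the constant terms survives, so

$$\|x\|_1\le5m\sqrt{|\Theta|}\,(23/24)^r.$$

Split $x$ into groups of $S$ entries in decreasing order of magnitude. The norms of all groups after the first sum to at most $\|x\|_1/\sqrt S$. The RIP then gives

$$\|Tx\|_2\ge\frac{\|x\|_2}{\sqrt2}-\frac{2\|x\|_1}{\sqrt S}\ge\sqrt{m|\Theta|}\Big(\frac14-10\sqrt{m/S}\,(23/24)^r\Big).$$

Let $r$ be the least integer with $10\sqrt{m/S}\,(23/24)^r\le1/8$. Since $\sqrt{m/S}\lesssim k$ and $\log2/\log(24/23)<16.3$, we have $2^r\lesssim k^{16.3}$. By (16), $A$ contains no $r$-cube.

*Dense sets contain cubes.* We use Szemerédi's cube argument [22]. Put $A_0=A$ and $A_i=A_{i-1}\cap(A_{i-1}-\eta_i)$. At step $i\le r$, at most $3\cdot5^{i-1}\le5^r$ choices of $\eta_i$ create a forbidden relation. Also,

$$\sum_\eta|A_{i-1}\cap(A_{i-1}-\eta)|=|A_{i-1}|^2.$$

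So if $|A_{i-1}|\ge2\cdot5^r$, some allowed $\eta_i$ gives $|A_i|\ge|A_{i-1}|^2/(2J)$.

If $(\beta/2)^{2^r}J\ge5^r$, induction gives $|A_i|\ge2(\beta/2)^{2^i}J$ for all $i\le r$. Any $\theta_0\in A_r$ would then yield an $r$-cube in $A$. Therefore $(\beta/2)^{2^r}J<5^r$, and

$$\log S\le\log J\lesssim2^r\log(2k)\lesssim k^{17}.$$

Since $k=J/S$, this proves the theorem. ∎

## References

[1] H. L. Yap and C. J. Rozell, "On the relation between block diagonal matrices and compressive Toeplitz matrices," Tech. Rep., Georgia Institute of Technology, 2011.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[3] J. Haupt, W. U. Bajwa, G. Raz, and R. Nowak, "Toeplitz compressed sensing matrices with applications to sparse channel estimation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] H. Rauhut, J. Romberg, and J. A. Tropp, "Restricted isometries for partial random circulant matrices," *Appl. Comput. Harmon. Anal.*, vol. 32, 2012.

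[5] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[6] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[7] J. Romberg, "Compressive sensing by random convolution," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[8] M. Huang, Y. Pang, and Z. Xu, "Improved bounds for the RIP of subsampled circulant matrices," arXiv:1808.07333, 2018.

[9] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, vol. 28, 2018.

[10] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[11] M. Talagrand, "The supremum of some canonical processes," *Amer. J. Math.*, vol. 116, 1994.

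[12] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[13] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, vol. 113, 2002.

[14] B. Green, "Counting sets with small sumset, and the clique number of random Cayley graphs," *Combinatorica*, vol. 25, 2005.

[15] I. D. Shkredov, "On sets of large trigonometric sums," *Izv. Math.*, vol. 72, 2008.

[16] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[17] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, 2002.

[18] Z. Dvir, S. Saraf, and A. Wigderson, "Breaking the quadratic barrier for 3-LCC's over the reals," in *Proc. ACM STOC*, 2014.

[19] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, vol. 150, 2011.

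[20] K. Marton, "Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[21] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," in *Proc. IEEE FOCS*, 2019.

[22] E. Szemerédi, "On sets of integers containing no four elements in arithmetic progression," *Acta Math. Acad. Sci. Hungar.*, vol. 20, 1969.
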